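# On the Shapes of the Set of Possible Minimizers of a Sum of Known and Unknown Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a known convex function is added to an unknown strongly convex function whose minimizer lies in a given ball. Kuwaranancharoen and Sundaram gave a condition that every possible minimizer of the sum satisfies, and asked about the properties of the resulting region. Their condition is now known to be exact. In this paper, we determine how much can be said about the topology of the region. In every dimension $n\ge2$ other than four, a compact polyhedral $n$-manifold in $\mathbb R^n$ is such a region, up to a homeomorphism of $\mathbb R^n$, if and only if it is connected and *unknotted*, meaning that every loop in its exterior based on its surface can be deformed onto that surface. Piecewise linear known functions suffice. Thus, in a suitable dimension, the region can have the homotopy type of any connected finite complex. In $\mathbb R^3$ it can contain a knotted tunnel, but it is never a knotted tube. For differentiable known functions, in contrast, the region is always contractible. We also show that testing a single point is NP-hard for piecewise linear known functions.

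## I. Introduction

When part of an objective function is unavailable, one can still ask which points could be its minimizer. Kuwaranancharoen and Sundaram [1] studied this question for a sum $f^k+f^u$, where $f^k$ is a known convex function and $f^u$ is only known to be $\sigma$-strongly convex with minimizer in a compact set $\mathcal A$. They derived a necessary condition for membership in the set $\mathcal M$ of possible minimizers and simplified it when $\mathcal A$ is a ball. They also gave an algorithm that tests it when $f^k$ is differentiable. They left two problems open: finding sufficient conditions, and finding the properties of the region that their condition defines.

The first problem is answered by the interpolation lemma of Zamani, Glineur and Hendrickx [2, Lemma 2.2 and Corollary 4.4], which shows that the condition cannot be tightened. Regions for two unknown functions are described in [2]–[4], and they need not be convex [4]. Outer approximations of minimizer sets under parametric uncertainty are computed in [5]. The manifolds that can be the minimizer set of a single smooth Polyak–Łojasiewicz function are classified in [6]. To our knowledge, no earlier work determines which shapes $\mathcal M$ can have.

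In this paper, we take up the second problem. When $\mathcal A$ is convex, we show that $\mathcal M$ is connected and that it cannot be a knotted solid (Theorem 1). Our main result is a construction showing that, for polyhedral solids in dimension $n\neq4$, there is no further topological restriction, even when $\mathcal A$ is a ball and $f^k$ is piecewise linear (Theorem 2). In dimension four, we obtain a necessary condition and a sufficient condition, but we do not show that they coincide.

The differentiability assumed in the algorithm of [1] turns out to be essential. With it, $\mathcal M$ is contractible (Theorem 1). Without it, all the shapes above appear, and membership is NP-hard (Theorem 3).

### An Example Scenario

Consider a learner that holds one of two data sets. Its own loss includes a hinge loss, a dead-zone loss, or an $\ell_1$ penalty, each of which is piecewise linear. For the loss on the other data set, it has only a strong convexity parameter and a ball containing the minimizer. The learner might expect that a model completely surrounded by possible minimizers is itself a possible minimizer. This can fail. In Section VI, a dead-zone loss with $2n+1$ affine pieces produces a region with $2^n$ enclosed cavities.

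## II. Notation and Preliminaries

### A. Sets and Functions

We write $\mathcal E^\circ$ and $\partial\mathcal E$ for the interior and boundary of a set, $\|\cdot\|$ for the Euclidean norm, and $d(x,\mathcal E)$ for the distance from $x$ to $\mathcal E$. The closed ball with center $\bar x$ and radius $\epsilon_0>0$ is $\bar{\mathcal B}(\bar x,\epsilon_0)$. Unless stated otherwise, $n\ge2$.

All convex functions are finite on $\mathbb R^n$. A convex function is piecewise linear (PL) if it is the maximum of finitely many affine *pieces*. A piece is *active* at $x$ if it attains the maximum there. The subdifferential at $x$ is the convex hull of the gradients of the active pieces.

### B. Solids

Two subsets of $\mathbb R^n$ are *equivalent* if a homeomorphism of $\mathbb R^n$ maps one onto the other. A *solid* is a compact connected $n$-dimensional PL submanifold $N\subset\mathbb R^n$. Every compact connected domain with smooth boundary is equivalent to a solid.

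By the Jordan–Brouwer theorem, each component $W$ of $\mathbb R^n\setminus N^\circ$ has connected boundary. We call $N$ **unknotted** if
$$\pi_1(\partial W)\to\pi_1(W)\ \text{ is surjective for every such } W. \tag{1}$$

Let $S^n=\mathbb R^n\cup\{\infty\}$ be a PL sphere whose structure extends that of $\mathbb R^n$. We say that $N$ has a **thin exterior** if $S^n\setminus N^\circ$ is a regular neighborhood of a compact polyhedron of dimension at most $n-2$.

### C. Results from Topology

We use the following classical facts.

**(T1)** [7, Ch. 3] A derived neighborhood of a full subcomplex of a triangulated PL manifold is a PL manifold that collapses onto that subcomplex. The complement of the interior of a PL $n$-ball in $S^n$ is a PL ball.

**(T2)** [7, Ch. 3] Let $X\subset S^n$ be a compact polyhedron. A compact PL manifold neighborhood of $X$ that collapses onto $X$ is a regular neighborhood. Any two regular neighborhoods of $X$ are related by a PL homeomorphism of $S^n$ that fixes $X$.

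**(T3)** (Wall [8]) Let $W$ be a compact connected PL manifold of dimension $n\ge5$ with nonempty connected boundary. If $\pi_1(\partial W)\to\pi_1(W)$ is surjective, then $W$ can be built from a collar of $\partial W$ without handles of index $0$ or $1$. Dually, $W$ has a handle decomposition with all indices at most $n-2$.

**(T4)** (Fox [9]) Every solid in $\mathbb R^3$ is homeomorphic to a solid whose exterior in $S^3$ is a disjoint union of handlebodies.

## III. Problem Statement

Let $f^k$ be convex, let $\mathcal A$ be nonempty, compact and convex, and let $\sigma>0$. Denote by $\mathcal S(\mathcal A,\sigma)$ the $\sigma$-strongly convex functions whose minimizer lies in $\mathcal A$. Following [1], define
$$\mathcal M(f^k,\mathcal A,\sigma)\triangleq\{x\in\mathbb R^n:\ \exists f^u\in\mathcal S(\mathcal A,\sigma),\ \mathbf 0\in\partial f^k(x)+\partial f^u(x)\}.$$
We abbreviate this set to $\mathcal M$. We wish to find all solids that are equivalent to $\mathcal M$ for some $f^k$ when $\mathcal A$ is a ball.

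**Remark 1.** If $\mathcal A=\bar{\mathcal B}(\bar x,\epsilon_0)$, replacing each function $h$ by $h(\bar x+\epsilon_0\,\cdot)/(\sigma\epsilon_0^2)$ reduces the problem to the unit ball and $\sigma=1$. The answer therefore does not depend on $\bar x$, $\epsilon_0$ or $\sigma$.

## IV. Analysis for General Convex $\mathcal A$

In this section, we find the restrictions that every region obeys. We start from the exact membership condition. Its necessity is due to [1] and its sufficiency follows from [2]; we include a short proof.

**Lemma 1.** *A point $x$ is in $\mathcal M$ if and only if there are $a\in\mathcal A$ and $g\in\partial f^k(x)$ with*
$$\langle g,x-a\rangle+\sigma\|x-a\|^2\le0. \tag{2}$$
*In that case, the segment $[a,x]$ lies in $\mathcal M$. If $\mathcal A=\bar{\mathcal B}(\bar x,\epsilon_0)$, then $x\in\mathcal M$ if and only if some $g\in\partial f^k(x)$ satisfies*
$$\psi(x,g)\triangleq\langle g,x-\bar x\rangle-\epsilon_0\|g\|+\sigma\big(\|x-\bar x\|^2-\epsilon_0^2\big)\le0. \tag{3}$$
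*For PL functions $f^k$, it suffices to test the gradients of the active pieces in (3).*

*Proof.* If $g\in\partial f^k(x)$, $-g\in\partial f^u(x)$ and $a$ minimizes $f^u$, strong convexity gives (2). Conversely, assume (2) and put $w=-g-\sigma(x-a)$, so that $\langle w,x-a\rangle\ge0$. The function
$$f^u(y)=\tfrac\sigma2\|y-a\|^2+\max\{0,\langle w,y-a\rangle\}$$
is minimized at $a$ and has $-g\in\partial f^u(x)$.

Let $y=a+s(x-a)$ with $0\le s<1$, and let $g'\in\partial f^k(y)$. By monotonicity,
$$\langle g',y-a\rangle\le s\langle g,x-a\rangle\le-\sigma\|y-a\|^2,$$
so $y\in\mathcal M$.

The points $a\in\mathbb R^n$ that satisfy (2) form the ball with center $x+g/(2\sigma)$ and radius $\|g\|/(2\sigma)$. This ball meets $\bar{\mathcal B}(\bar x,\epsilon_0)$ exactly when $\|x-\bar x+g/(2\sigma)\|\le\epsilon_0+\|g\|/(2\sigma)$. Squaring gives (3). The last claim holds because $\psi$ is concave in $g$. ∎

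**Theorem 1.** *Suppose $f^k$ is convex and $\mathcal A$ is nonempty, compact and convex.*

*(i) $\mathcal M$ is compact and path-connected.*

*(ii) If $\mathcal M$ is equivalent to a solid $N$, then $N$ is unknotted.*

*(iii) If $f^k$ is differentiable, then $\mathcal M$ is a retract of $\mathbb R^n$, and hence is contractible.*

*Proof.* (i) By Lemma 1, $\mathcal M$ contains $\mathcal A$, and each point of $\mathcal M$ is joined to $\mathcal A$ by a segment in $\mathcal M$. From (2) and monotonicity, $\sigma\|x-a\|\le\|g_a\|$ for any $g_a\in\partial f^k(a)$. Since $\partial f^k$ is bounded on compact sets and has a closed graph, $\mathcal M$ is bounded and closed.

(ii) Suppose (1) fails for a component $W$. Take the connected covering of $W$ that corresponds to the image of $\pi_1(\partial W)$. It has more than one sheet, so it has no continuous section over $W^\circ$. By the lifting criterion, it does have a section over a collar of $\partial W$.

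Use the identity covering on the other components, and transport everything by the given equivalence. We obtain a covering of $\mathbb R^n\setminus\mathcal M$ that has no global section, but has a section over $O\setminus\mathcal M$ for some open set $O\supset\mathcal M$. Glue $O$ to the covering space along this section. The result is a local homeomorphism $p:Y\to\mathbb R^n$ with a section $s_0$ over $O$ and with exactly one point over each point of $\mathcal M$.

The space $Y$ is Hausdorff, because two distinct points of the same fiber both lie in the original covering space. Hence two sections over a connected set coincide if they agree at one point. We also use the standard fact that a section of a local homeomorphism over a compact subset of $\mathbb R^n$ extends to a neighborhood of that subset.

For $r\ge0$, consider the compact connected set
$$\mathcal M_r=\mathcal M\cup\{x:d(x,\mathcal A)\le r\}.$$
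Call $r$ *good* if $p$ has a section over $\mathcal M_r$. Such a section is unique and equals $s_0$ on $\mathcal M$. The value $0$ is good. If $r$ is good, so are all smaller values and, by extension, all slightly larger ones.

Now let $r>0$ and suppose all smaller values are good. Their sections combine into a section $s$ over the open convex set $\Omega=\{x:d(x,\mathcal A)<r\}$. We extend $s$ across each $x\in\partial\Omega$.

- If $x\notin\mathcal M$, take an open ball $B$ around $x$ that misses $\mathcal M$. The covering is trivial over $B$ and $B\cap\Omega$ is connected, so $s|_{B\cap\Omega}$ extends over $B$.
- If $x\in\mathcal M$, take an open ball $B\subset O$ around $x$. The segment from Lemma 1 contains a point of $\mathcal M\cap B\cap\Omega$, and $s=s_0$ at that point. Thus $s=s_0$ on the connected set $B\cap\Omega$.

So $s$ extends continuously to the closure of $\Omega$, and agrees there with $s_0$ at all points of $\mathcal M$. Pasting it with $s_0|_{\mathcal M}$ shows that $r$ is good. Every $r$ is therefore good, and $p$ has a global section. This is a contradiction.

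(iii) Let $a(x)$ be the projection of $x+\nabla f^k(x)/(2\sigma)$ onto $\mathcal A$. It is continuous in $x$ and minimizes the left side of (2) over $a\in\mathcal A$. Let $\tau(x)$ be the minimizer of $f^k(y)+\frac\sigma2\|y-a(x)\|^2$ over $y\in[a(x),x]$. This minimizer is unique, and hence continuous in $x$. Its optimality condition in the direction of $a(x)$ is (2) at the point $\tau(x)$, so $\tau(x)\in\mathcal M$. If $x\in\mathcal M$, then (2) holds at $x$ with $a=a(x)$, so $\tau(x)=x$. ∎

**Remark 2.** The idea behind (ii) is that $d(\cdot,\mathcal A)$ has no local minimum on $\mathcal M\setminus\mathcal A$. For smooth domains, classical Morse theory turns such a property into a restriction on the complement; see [10] for related questions about visibility in $\mathbb R^3$. Since $\partial\mathcal M$ need not be smooth, we used a continuation argument of the kind familiar from complex analysis.

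## V. Analysis for the Case where $\mathcal A$ is a Ball

Here we prove a converse to Theorem 1(ii). The construction exploits the concavity of $\psi$ in $g$. At a kink of $f^k$, all active gradients can pass test (3) while their mean fails it. Flattening part of the kink then removes a thin neighborhood of that part from $\mathcal M$. We will arrange for this neighborhood to be the exterior of the desired solid.

We need two lemmas. The first shows that the exterior is small enough to fit along the kinks.

**Lemma 2.** *If $n\ne4$, every unknotted solid has a thin exterior.*

*Proof.* For $n=2$, the components of $S^2\setminus N^\circ$ are disks. For $n\ge3$, adding $\infty$ does not change fundamental groups, so each component $W$ of $S^n\setminus N^\circ$ satisfies (1). A manifold with handles of index at most $n-2$ collapses onto an interior polyhedron of dimension at most $n-2$. The case $n\ge5$ thus follows from (T3) and (T2).

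For $n=3$, we recall the standard proof that $W$ is a handlebody, by induction on the genus of $\partial W$ (see [11] for the tools). In genus zero, $W$ is a ball by Alexander's theorem. In positive genus, $H_1(\partial W)\to H_1(W)$ has a nonzero kernel, so the surjection (1) is not injective. The loop theorem gives a properly embedded disk with essential boundary. By (1), this disk separates $W$ whenever its boundary separates $\partial W$.

Cutting along the disk therefore leaves one or two pieces $W_i$, each with connected boundary of smaller genus. The group $\pi_1(W)$ is $\pi_1(W_1)*\mathbb Z$ or $\pi_1(W_1)*\pi_1(W_2)$. The image of $\pi_1(\partial W)$ is generated by the images of the groups $\pi_1(\partial W_i)$, together with $\mathbb Z$ in the first case. Retracting onto the free factors shows that each $W_i$ satisfies (1). Each $W_i$ is thus a handlebody, and so is $W$. ∎

The second lemma provides kinks in prescribed places, using gradients that all have the same norm. For a finite set $T$ of unit vectors, define
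$$\gamma(y)=\max_{t\in T}\langle t,y\rangle,\qquad I(y)=\{t\in T:\langle t,y\rangle=\gamma(y)\}.$$
The lemma asks for a Voronoi diagram on the sphere that conforms to given hyperplanes. Its proof borrows the idea of protecting lower-dimensional faces from conforming mesh generation [12], [13].

**Lemma 3.** *For every finite family $\mathcal H$ of hyperplanes through the origin of $\mathbb R^n$, $n\ge1$, there is a finite set $T$ of unit vectors such that $|I(y)|\ge2$ whenever $y\in H\in\mathcal H$.*

*Proof.* For $n=1$, take $T=\{\pm1\}$. Let $n\ge2$, and add the coordinate hyperplanes to $\mathcal H$. Call the intersections of members of $\mathcal H$ *flats*. Choose $\kappa\ge1$ such that $d(x,L\cap L')\le\kappa\max\{d(x,L),d(x,L')\}$ for all $x$ and all flats $L,L'$. Put $\rho_L=(10\kappa)^{-\dim L}$. If $L$ and $L'$ are incomparable under inclusion, then
$$d(x,L\cap L')\ge\rho_{L\cap L'}\ \Longrightarrow\ \max\{d(x,L),d(x,L')\}\ge10\max\{\rho_L,\rho_{L'}\}. \tag{4}$$
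Let $D_\infty$ be the set of unit vectors $t$ such that, for every flat $L$, either $t\in L$ or $d(t,L)\ge\rho_L$. This set is compact, and by (4) it contains the first basis vector.

*Claim: if $\mathbf 0\ne y\in H\in\mathcal H$, then no $t\in D_\infty\setminus H$ maximizes $\langle\cdot,y\rangle$ over $D_\infty$.*

Fix such a $t$. Let $E$ be a flat of largest dimension with $E\subset H$, $y\notin E$ and $d(t,E)\le6\rho_E$; the flat $\{\mathbf 0\}$ qualifies. Write $t=p+q$ with $p\in E$ and $q\perp E$, so that $\|q\|\ge\rho_E$. Let $z$ be the component of $y$ orthogonal to $E$, rescaled to norm $\|q\|$. Then $z\in H$.

Let $F$ be a flat of least dimension with $E\subsetneq F\subset H$ and $d(z,F)<2\rho_F$; the flat $H$ qualifies. The projection of $z$ onto $F$ is nonzero, since $2\rho_F<\rho_E$. Rescale it to norm $\|q\|$ and call the result $q'$. Then $q'\perp E$ and $\|q'-z\|\le2d(z,F)<4\rho_F$.

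We check that the unit vector $t'=p+q'\in F$ belongs to $D_\infty$. Let $L$ be a flat that does not contain $F$.

- If $L\subset E$, then $d(t',L)=d(t,L)\ge\rho_L$.
- If $L$ and $E$ are incomparable, apply the first case to $L\cap E$. Since $d(t',E)\le6\rho_E$, (4) gives $d(t',L)\ge10\rho_L$.
- If $E\subsetneq L\subsetneq F$, then $d(t',L)=d(q',L)\ge2\rho_L-4\rho_F\ge\rho_L$ by the choice of $F$.
- If $E\subsetneq L$ and $L,F$ are incomparable, then $d(z,L\cap F)\ge\rho_{L\cap F}$. This follows from the choice of $F$, or from $\|z\|\ge\rho_E$ when $L\cap F=E$. By (4), $d(z,L)\ge10\max\{\rho_L,\rho_F\}$. Hence $d(t',L)=d(q',L)\ge\rho_L$.

If $y\in F$, then $q'=z$, while $q\ne z$ because $t\notin H$. If $y\notin F$, the choice of $E$ gives $d(q,F)=d(t,F)>6\rho_F$, so $\|q-z\|>4\rho_F$. In both cases $\|q'-z\|<\|q-z\|$. Since $\|q'\|=\|q\|$, we get $\langle t',y\rangle>\langle t,y\rangle$, which proves the claim.

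Each set $D_\infty\setminus H$ is compact. The claim therefore holds with a positive gap, uniformly over unit vectors $y\in H$ and over $H\in\mathcal H$. A sufficiently dense finite subset $D\subset D_\infty$ has the same property.

We now use induction on $n$. For $u\in D$, let $T_u\subset u^\perp$ be given by the lemma for the hyperplanes $H\cap u^\perp$ with $u\in H\in\mathcal H$, and with $|T_u|\ge2$. Put
$$T=\{\sqrt{1-r^2}\,u+rt:\ u\in D,\ t\in T_u\},$$
where $r>0$ is small compared with the gap. For a unit vector $y\in H$, every maximizer over $T$ then has $u\in H$. The component of $y$ orthogonal to this $u$ lies in $H\cap u^\perp$, so at least two choices of $t$ attain the maximum. The case $y=\mathbf 0$ is trivial. ∎

We record two consequences, assuming that $\mathcal H$ contains the coordinate hyperplanes. The cone $K_t=\{y:t\in I(y)\}$ contains $t$ in its interior, and $I(y)=\{t\}$ throughout that interior. So $K_t$ lies on one side of each $H\in\mathcal H$. In particular, it lies in an orthant that has $t$ in its interior, which gives
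$$\gamma(y)>0\quad\text{for all } y\ne\mathbf 0. \tag{5}$$
Next, suppose $I(y)\supset I(x)$ and $t\in I(x)$. Then both $y$ and $x-sy$ lie in $K_t$ for small $s>0$. Therefore
$$x\in H\in\mathcal H,\quad I(y)\supset I(x)\quad\Longrightarrow\quad y\in H. \tag{6}$$

We can now state the classification.

**Theorem 2.** *Fix $\mathcal A=\bar{\mathcal B}(\bar x,\epsilon_0)\subset\mathbb R^n$ and $\sigma>0$, and let $N\subset\mathbb R^n$ be a solid. If $N$ has a thin exterior, then $N$ is equivalent to $\mathcal M(f^k,\mathcal A,\sigma)$ for some PL convex function $f^k$. Consequently, for $n\ne4$, the following are equivalent:*

*(a) $N$ is equivalent to $\mathcal M(f^k,\mathcal A,\sigma)$ for some convex $f^k$;*

*(b) $N$ is equivalent to $\mathcal M(f^k,\mathcal A,\sigma)$ for some PL convex $f^k$;*

*(c) $N$ is unknotted.*

*Proof.* The equivalence follows from the first assertion, Theorem 1(ii) and Lemma 2. To prove the first assertion, take the unit ball and $\sigma=1$, so that
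$$\psi(x,g)=\langle g,x\rangle-\|g\|+\|x\|^2-1.$$
Let $W=S^n\setminus N^\circ$ be a regular neighborhood of a polyhedron $\Gamma_0$ with $\dim\Gamma_0\le n-2$.

**Step 1: placing $\Gamma_0$ on the kinks.** After a PL homeomorphism supported in $W^\circ$, we have $\infty\notin\Gamma_0$. Choose $v\in\Gamma_0$ in the component of $W$ that contains $\infty$. The lines joining $v$ to other points of $\Gamma_0$ lie in finitely many affine hyperplanes, so some line through $v$ meets $\Gamma_0$ only at $v$. Translate $N$ and $\Gamma_0$ so that the origin is another point of this line, and put
$$R=\{sv:s\ge1\},\qquad\Gamma=\Gamma_0\cup R.$$
Here and below, the PL structure at $\infty$ is carried along when we move $N$.

Let $\mathcal H$ consist of the coordinate hyperplanes, a linear hyperplane containing each simplex of $\Gamma_0$, and $n-1$ hyperplanes whose intersection is the line spanned by $v$. Take $T$ from Lemma 3. By (5), $P=\{\gamma\le1\}$ is a polytope. By (5) and (6),
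$$\{y:I(y)\supset I(v)\}=\{sv:s\ge0\}. \tag{7}$$
Let $\bar t(x)$ be the mean of $I(x)$. A mean of two or more distinct unit vectors has norm less than one, so there is $\beta\in(0,\frac14)$ with
$$\|\bar t(x)\|\le1-4\beta\quad\text{for all }x\in\Gamma. \tag{8}$$

Choose $0<b_1<b_2$ with $b_1\le\gamma\le b_2$ on $\Gamma_0$. The cones $K_t$ cut the shells $\{b_1\le\gamma\le b_2\}$ and $\{1-3\beta\le\gamma\le1-2\beta\}$ into isomorphic complexes of convex cells. Mapping barycenters to barycenters gives a PL homeomorphism between the shells that is a dilation on each boundary sphere. Extend it to $\mathbb R^n$ by these dilations.

This map preserves every $K_t$, and hence every set $I(y)$. We replace $N$, $\Gamma_0$ and $v$ by their images. Then (7) and (8) still hold, and
$$1-3\beta\le\gamma\le1-2\beta\quad\text{on }\Gamma_0. \tag{9}$$

**Step 2: a function with a convex region.** Let $\ell_1,\dots,\ell_J$ be affine functions that define the simplices of $\Gamma_0$ and the ray $R$ through weak inequalities. Put
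$$\varphi=\sum_j|\ell_j|=\max_{s\in\{\pm1\}^J}\varphi_s,\qquad\varphi_s=\sum_js_j\ell_j.$$
Suppose every $\varphi_s$ that is active at $x$ is also active at $y$. Then each $\ell_j(y)$ is zero or has the sign of $\ell_j(x)$. For such a pair of points,
$$x\in\Gamma\ \Longrightarrow\ y\in\Gamma. \tag{10}$$

We will choose a small $\eta>0$, then a large $\lambda$, and then a small $\delta>0$. Define
$$h_0=\max\{\gamma+\eta\varphi+1-\beta,\ 2\gamma\}>0,\qquad Q=\{\gamma\le1-\beta/2\}.$$
The function $h_0$ has *inner* pieces $\langle t,\cdot\rangle+\eta\varphi_s+1-\beta$ and *outer* pieces $2\langle t,\cdot\rangle$. An outer piece can be active only where $\gamma\ge1-\beta$. Outside $Q^\circ$, we have $1-\beta\le(1-\beta/2)\gamma$ and $\varphi/\gamma$ is bounded. Thus, for small $\eta$,
$$\gamma+\eta\varphi+1-\beta\le(2-\beta/4)\gamma\quad\text{outside }Q^\circ. \tag{11}$$

Let $g$ be the gradient of a piece that is active at $x\in Q$. Then $\langle g,x\rangle-\|g\|$ equals either $2(\gamma(x)-1)$ or $\gamma(x)-1+O(\eta)$, uniformly on $Q$. For small $\eta$, it is at most $-\beta/4$. Hence $\psi(x,\lambda g)<0$ on $Q$ for large $\lambda$.

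Outside $Q$, only outer pieces are active, and each gives $\psi(x,\lambda g)=2\lambda(\gamma(x)-1)+\|x\|^2-1$. This expression is also negative on $Q$ for large $\lambda$. By Lemma 1, the region of the known function $\lambda h_0$ is the convex body
$$C=\{x:2\lambda(\gamma(x)-1)+\|x\|^2-1\le0\}.$$
We have $Q\subset C^\circ$. Since $\gamma(x)\le\|x\|$, we also have $C\subset P$.

**Step 3: flattening the kinks along $\Gamma$.** For $x\in\Gamma$, let $m_x$ be the mean of the outer pieces active at $x$, if there are any. Otherwise, let $m_x$ be the mean of the inner pieces active at $x$, indexed by the pairs $(t,s)$. Only finitely many affine functions arise. Each satisfies $m_x\le h_0$ and $m_x(x)=h_0(x)$. On the contact set $Z_x=\{m_x=h_0\}$, every piece in the mean is active.

- *Outer case.* Here $\gamma(x)\ge1-\beta$, so $x\in R$ by (9), and $m_x=2\langle\bar t(v),\cdot\rangle$. Each $y\in Z_x$ has $I(y)\supset I(v)$ and $\gamma(y)\ge1-\beta$. By (7) and (9), $Z_x\subset R$.
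- *Inner case.* By (10) and (11), $Z_x\subset\Gamma\cap Q$. For $y\in Z_x$, we have $\langle\bar t(x),y\rangle=\gamma(y)\ge1-3\beta$. Since $\nabla m_x=\bar t(x)+O(\eta)$, (8) gives
$$\langle\nabla m_x,y\rangle-\|\nabla m_x\|\ge\beta-O(\eta)>0\quad\text{on }Z_x \tag{12}$$
for small $\eta$.

Let $h_1=\max_{x\in\Gamma}m_x$. Then $h_1\le h_0$, with equality exactly on $\Gamma$. Define
$$f^k=\lambda\max\{h_0,(1+\delta)h_1\},\qquad U=\{h_0<(1+\delta)h_1\}.$$
The function $f^k$ is PL and convex. We claim that, for small $\delta$ and every $x\in\Gamma$,
$$(1+\delta)m_x(y)\ge h_0(y)\quad\Longrightarrow\quad\langle\nabla m_x,y\rangle>\|\nabla m_x\|. \tag{13}$$

In the inner case, (11) confines such points $y$ to $Q^\circ$ once $(1+\delta)(2-\beta/4)<2$. They form compact sets that decrease to $Z_x$ as $\delta\downarrow0$, so (13) follows from (12). In the outer case, we use $h_0(y)\ge\langle\bar t(v),y\rangle+1-\beta$. The hypothesis of (13) then gives, for small $\delta$,
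$$\langle\bar t(v),y\rangle\ge\frac{1-\beta}{1+2\delta}>1-4\beta\ge\|\bar t(v)\|.$$

The conclusion of (13) forces $\|y\|>1$. Hence each new piece of $f^k$ fails test (3) wherever it is active. The pieces active for $\lambda h_0$ at $y$ remain active for $f^k$ exactly when $y\notin U$. By Lemma 1,
$$\mathcal M=C\setminus U.$$

**Step 4: identifying the shape.** Outside $Q^\circ$, the set $U$ is given by $\gamma(y)<(1+\delta)\langle\bar t(v),y\rangle$. This condition depends only on the direction of $y$. A radial homeomorphism of $\mathbb R^n$ that fixes $Q$ and maps $C$ onto $P$ therefore maps $\mathcal M$ onto $P\setminus U$.

Triangulate $P$ so that $h_0$ and $h_1$ are affine on each simplex. The zero set $\Gamma\cap P$ of the nonnegative function $h_0-h_1$ is a full subcomplex. For small $\delta$, the function $h_0-(1+\delta)h_1$ is negative at the vertices in $\Gamma$ and positive at all other vertices. So
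$$V=\{y\in P:h_0(y)\le(1+\delta)h_1(y)\}$$
is a derived neighborhood of $\Gamma\cap P$ in $P$, and its interior relative to $P$ is $U\cap P$. It meets $\partial P$ in an $(n-1)$-ball, namely a derived neighborhood of the single point $R\cap\partial P$.

Let $W'=V\cup(S^n\setminus P^\circ)$. By (T1), $W'$ is obtained by attaching a ball to the manifold $V$ along that $(n-1)$-ball. It is thus a PL manifold neighborhood of $\Gamma_0$. It collapses onto $V$, then onto $\Gamma\cap P$, and then along $R$ onto $\Gamma_0$. Moreover, $S^n\setminus(W')^\circ=P\setminus U$.

By (T2), a homeomorphism of $S^n$ that fixes $\Gamma_0$ maps $W'$ onto $W$, and hence maps $P\setminus U$ onto $N$. In both $W'$ and $W$, the point $\infty$ is interior to the component containing $v$. After composing with a homeomorphism supported in the interior of that component of $W$, we may assume that $\infty$ is fixed. Thus $\mathcal M$ is equivalent to $N$. ∎

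Theorem 2 has the following concrete consequences.

**Corollary 1.** *Let $\mathcal A$ be a ball and let $\sigma>0$.*

*(i) Every connected finite simplicial complex of dimension $m$ is homotopy equivalent to $\mathcal M\subset\mathbb R^n$ for some PL convex $f^k$, provided $n\ge\max\{2m+1,5\}$.*

*(ii) Every solid in $\mathbb R^3$ is homeomorphic to $\mathcal M$ for some PL convex $f^k$. A ball with one tunnel tied in any tame knot is equivalent to such a region.*

*(iii) A solid tube around a nontrivial tame knot in $\mathbb R^3$ is not equivalent to $\mathcal M$ for any convex $f^k$.*

*Proof.* (i) Embed the complex in $\mathbb R^n$ and let $N$ be a regular neighborhood of it. The codimension is at least three, so the exterior is simply connected by general position, and $N$ is unknotted.

(ii) Handlebodies satisfy (1), so the first claim follows from (T4). The exterior in $S^3$ of a ball with one tunnel is a solid torus, which gives the second.

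(iii) The boundary torus has an abelian fundamental group, whereas the group of a nontrivial knot is nonabelian. So (1) fails. ∎

## VI. Algorithmic Limit and Example

### A. Algorithmic Limit

For differentiable $f^k$, Algorithm 1 of [1] tests a point by searching along an arc, and (3) does the same with a single gradient evaluation. For nondifferentiable $f^k$, Theorem 2 of [1] also requires a search over $\partial f^k(x)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test can replace that search.

**Theorem 3.** *It is NP-hard to decide whether $\mathbf 0\in\mathcal M(f^k,\bar{\mathcal B}(\bar x,\epsilon_0),\sigma)$ for rational data, even when $f^k(y)=\langle c,y\rangle+\sum_{i\le m}|y_i|$.*

*Proof.* We reduce from PARTITION, which asks whether $\sum_is_ic_i=0$ for some $s\in\{\pm1\}^m$, given positive integers $c_1,\dots,c_m$ with $m\ge2$. Let $\Delta=m+\sum_ic_i^2$ and $b=(\Delta-1)/2$. In $\mathbb R^{m+2}$, take
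$$c=(c_1,\dots,c_m,b,0),\quad\bar x=-(c_1,\dots,c_m,b,m),\quad\epsilon_0=\frac{\Delta+1}2,\quad\sigma=\frac1{m-1}.$$
Then $\epsilon_0^2=\Delta+b^2$ and $\sigma(\|\bar x\|^2-\epsilon_0^2)=m$. The active gradients at $\mathbf 0$ are $g=c+(s,0,0)$. With $z=\sum_is_ic_i$, we have $\|g\|^2=\epsilon_0^2+2z$ and $\langle g,-\bar x\rangle=\epsilon_0^2-m+z$. Hence
$$\psi(\mathbf 0,g)=\epsilon_0^2+z-\epsilon_0\|g\|=\tfrac12(\|g\|-\epsilon_0)^2,$$
which is nonpositive exactly when $z=0$. ∎

This result concerns exact membership. It does not rule out efficient approximate tests.

### B. Example

Let $\mathcal A$ be the unit ball and let $\sigma=1$. Consider the dead-zone loss
$$f^k(x)=\lambda\max\{\|x\|_\infty-r,\,0\},\qquad0<r<1,\quad\lambda\ge\frac n{1-r}.$$
Inside the open cube $(-r,r)^n$, the gradient is zero and (3) reduces to $\|x\|\le1$. Elsewhere, the nonconstant active pieces give $\psi=\lambda(\|x\|_\infty-1)+\|x\|^2-1$. This is negative when $\|x\|_\infty=r$ and positive when $\|x\|_\infty>1$. Thus $\mathcal M$ lies in $[-1,1]^n$ and contains the entire surface of $[-r,r]^n$, but it meets the open cube only in $\mathcal A$.

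If $1/n<r^2<1/(n-1)$, the set $(-r,r)^n\setminus\mathcal A$ meets every open orthant and no coordinate hyperplane. The region then has $2^n$ enclosed cavities, one at each corner.

If instead $r$ is close to $1$, the excluded part is large. We have $\operatorname{vol}(\mathcal M)\le\operatorname{vol}(\mathcal A)+2^n(1-r^n)$, while every bounded superset of $\mathcal M$ with connected complement contains $[-r,r]^n$. Such supersets include all compact convex or star-shaped outer approximations. As $r\to1$, the resulting lower bound on their volume ratio to $\mathcal M$ tends to $2^n/\operatorname{vol}(\mathcal A)=n^{n/2-o(n)}$.

## VII. Conclusions

We studied the shapes of the set of possible minimizers of a sum of known and unknown convex functions. When the uncertainty set is a ball and $n\ne4$, we showed that the solids that occur are exactly the unknotted ones, and that piecewise linear known functions produce all of them. Differentiable known functions give only contractible regions, and dropping differentiability makes exact membership NP-hard.

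In dimension four, being unknotted is necessary and having a thin exterior is sufficient, but the handle cancellation result (T3) is not available to connect the two. Other open questions are to classify regions that are not equivalent to solids, and to bound the number of affine pieces needed for a given shape.
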